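\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[a4paper]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=false,pdfborder={0 0 0}]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\diag}{diag}
\newcommand*{\trans}{^{\top}}
\newcommand*{\abs}[1]{\lvert#1\rvert}
\newcommand*{\norm}[1]{\lVert#1\rVert}
\newcommand*{\bigabs}[1]{\bigl\lvert#1\bigr\rvert}
\newcommand*{\bignorm}[1]{\bigl\lVert#1\bigr\rVert}
\newcommand*{\normF}[1]{\lVert#1\rVert_{\mathsf F}}
\newcommand*{\macheps}{\bm u}
\newcommand*{\machepsh}{\bm u_h}
\newcommand*{\ones}{\mathbf 1}
\newcommand*{\epsM}{\varepsilon_{\mathrm M}}
\newcommand*{\epseig}{\varepsilon_{\mathrm{eig}}}
\newcommand*{\epstol}{\varepsilon_{\mathrm{tol}}}
\newcommand*{\epssqrt}{\varepsilon_{\mathrm{sqrt}}}
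\newcommand*{\epsV}{\varepsilon_{\mathrm V}}
\newcommand*{\epsU}{\varepsilon_{\mathrm U}}

\title{A short accuracy proof for the mixed precision thin SVD algorithm
based on the Gram matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we give a short proof, with one necessary correction, of the
accuracy theorem of Carson, Ma, and Shao for the singular value decomposition
(SVD) of a full-rank \(m\times n\) matrix computed from a higher precision Gram
matrix. Under their rounding error model and smallness condition, one elementary
inequality controls both the singular values and the left singular vectors.
We recover their bounds on the backward error and on the loss of orthogonality,
and reduce two terms of the latter by a factor of \(n\).
We recover their singular value bound when the tolerance \(\epstol\) of the
eigensolver holds in the spectral norm, as their proof requires.
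With the entrywise tolerance in their statement, that bound has counterexamples
for every \(n\geq3\). In this case we prove it with \(n\epstol\) in place of
\(2\epstol\), provided that \(n\epstol\leq1/2\), and show that the new term is
optimal up to a factor of two.

\medskip\noindent\textbf{Keywords:} singular value decomposition, mixed
precision, Gram matrix, rounding error analysis

\medskip\noindent\textbf{AMS subject classifications (2020).} 65F15, 65F25, 65G50
\end{abstract}

\section{Introduction}
\label{sec:introduction}
Let \(A\in\mathbb R^{m\times n}\) have full column rank. This work concerns the
accuracy with which its thin singular value decomposition (SVD),
\begin{equation} \label{eq:svd}
    A=U\Sigma V\trans,\qquad U\trans U=V\trans V=I,
\end{equation}
can be obtained from the Gram matrix \(A\trans A\).
Write \(A=BD\), where \(D\) is positive diagonal and \(B\) has columns of unit
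length. The aim is to have error bounds that involve \(\kappa(B)\), which can be
far smaller than \(\kappa(A)\).

Demmel and Veseli\'c~\cite{DV1992} established bounds of this type for Jacobi
methods. For methods based on the Gram matrix, Stathopoulos and
Wu~\cite{SW2002} analyzed the SVQB procedure, which orthogonalizes a set of
vectors through an eigendecomposition. Their normwise argument was recently
applied in~\cite[Section~3.1.1]{WGX2026} to bound the loss of orthogonality in
terms of \(\kappa^2(A)\). In~\cite{YTD2015}, higher precision was used to
stabilize the Cholesky QR algorithm.

Carson, Ma, and Shao~\cite{CMS2026} compute~\eqref{eq:svd} by forming and
diagonalizing \(A\trans A\) in higher precision. Their main
result~\cite[Theorem~1]{CMS2026} bounds the rowwise backward error, the relative
errors in the singular values, and the loss of orthogonality of the left singular
vectors. Its proof, the only one we know of, estimates the perturbation terms one
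at a time by inserting pseudoinverses into products of matrices and their
absolute values, and it invokes a relative perturbation theorem
from~\cite{DV1992}.

We replace these estimates by the inequality
\[
    \bignorm{\abs A\abs x}\leq\sqrt n\,\kappa(B)\norm{Ax},
\]
and by a single bilinear estimate that follows from it and from the error model.
Taking equal arguments in that estimate gives the singular value bound, and
taking coordinate vectors gives the orthogonality bound. Apart from basic norm
inequalities, only the Courant--Fischer formula is used.

One of the three bounds cannot be proved as printed, because it is false.
The theorem in~\cite{CMS2026} assumes an entrywise tolerance for the eigensolver,
while its proof uses the same tolerance in the spectral norm. We prove the
singular value bound with the spectral norm of the scaled residual, assumed to be
at most \(1/2\), as a parameter. This gives the printed bound for a normwise
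tolerance, and a corrected bound for an entrywise one. The other two bounds are
proved under the original hypotheses.

The error model and the form of the conclusions are those of~\cite{CMS2026}.
So is the idea of measuring the errors in the Gram matrix against the columns of
\(AV\) and then bounding the lengths of these columns. Comparing \(\norm{Dx}\)
with \(\norm{Ax}\) and applying Courant--Fischer is the classical technique
of~\cite[Section~2]{DV1992}. Splitting the computed left factor into an exact
product and a rounding error goes back at least to~\cite{SW2002}.
The simplification here comes from applying the comparison to one vector at a
time, for all of the rounding errors in the Gram matrix and in the left factor.

Section~\ref{sec:algorithm} recalls the algorithm. Section~\ref{sec:accuracy}
contains the proof and shows that the correction is needed.
Section~\ref{sec:example} gives an example in IEEE arithmetic.

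We close the introduction with notation. The Euclidean and spectral norms are
\(\norm\cdot\), and the Frobenius norm is \(\normF\cdot\). Absolute values of
matrices, and inequalities between matrices, are taken entrywise. Singular values
are listed in nonincreasing order, and \(\kappa(B)=\sigma_1(B)/\sigma_n(B)\).
The \(j\)-th coordinate vector is \(e_j\), and \(\ones\) is the vector of ones.
The working and higher precisions have unit roundoffs \(\macheps\) and
\(\machepsh\), and hats mark computed quantities. Equations of~\cite{CMS2026} are
cited by their numbers in the version of March 2026.

\section{Mixed precision thin SVD algorithm}
\label{sec:algorithm}
Algorithm~\ref{alg:svd} is the method of~\cite{CMS2026}. Its eigensolver may be,
for instance, the two-sided Jacobi algorithm. The analysis depends on this choice
only through the error model of the next section.

\begin{algorithm}[ht]
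\caption{Thin SVD from a higher precision Gram matrix~\cite{CMS2026}}
\label{alg:svd}
\begin{algorithmic}[1]
    \REQUIRE \(A\in\mathbb R^{m\times n}\) of rank \(n\).
    \ENSURE Approximations to the factors in~\eqref{eq:svd}.
    \STATE Form \(M=A\trans A\) in the higher precision.
    \STATE Diagonalize \(M=V\Sigma^2V\trans\) in the higher precision.
    \STATE Round \(V\) and \(\Sigma\) to the working precision.
    \STATE Form \(U=A(V\Sigma^{-1})\) in the working precision.
\end{algorithmic}
\end{algorithm}

\section{Accuracy}
\label{sec:accuracy}
In this section, we assume the error model~\cite[(2)--(8)]{CMS2026}, with shorter
names for its parameters. There are an orthogonal matrix \(\tilde V\) and a
positive diagonal matrix \(\tilde\Sigma=\diag(s_1,\dotsc,s_n)\) such that
\begin{alignat}{2}
    \hat M&=A\trans A+\Delta M,\qquad
    &&\abs{\Delta M}\leq\epsM\abs A\trans\abs A, \label{eq:gram}\\
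    \tilde V\trans(\hat M+\Delta\hat M)\tilde V&=\tilde\Sigma^2+\Delta S,\qquad
    &&\norm{D^{-1}\Delta\hat MD^{-1}}\leq\epseig\norm B^2, \label{eq:eig}\\
    & &&\abs{\Delta S_{ij}}\leq\epstol s_is_j, \label{eq:tol}\\
    \hat\sigma_j&=(1+\delta_j)s_j,\qquad
    &&\abs{\delta_j}\leq\epssqrt, \label{eq:sqrt}\\
    \hat V&=\tilde V+\Delta V,\qquad
    &&\abs{\Delta V}\leq\epsV\abs{\tilde V}, \label{eq:V}\\
    \hat U&=A\hat V\hat\Sigma^{-1}+\Delta U,\qquad
    &&\abs{\Delta U}\leq\epsU\abs A\abs{\hat V}\hat\Sigma^{-1}. \label{eq:U}
\end{alignat}
Here \(\hat\Sigma=\diag(\hat\sigma_1,\dotsc,\hat\sigma_n)\), labeled so that
\(\hat\sigma_1\geq\dotsb\geq\hat\sigma_n>0\). We abbreviate
\begin{gather*}
    \eta=\epsV+\epsU(1+\epsV),\qquad
    \gamma=\sqrt n\,\eta\,\kappa(B),\qquad
    \rho=(n\epsM+\epseig)\kappa^2(B),\\
    F=\tilde\Sigma^{-1}\Delta S\,\tilde\Sigma^{-1},\qquad \tau=\norm F.
\end{gather*}
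Condition~\eqref{eq:tol} says that \(\abs{F_{ij}}\leq\epstol\), and therefore
\(\tau\leq n\epstol\).

In this notation, \cite[Theorem~1]{CMS2026} asserts the backward error
bound~\eqref{eq:backward} below and, under the condition
\begin{equation} \label{eq:old-assump}
    \varepsilon_1:=2\epstol+2(n^2\epsM+\epseig)\kappa^2(B)
    +4n\sqrt n\,\eta\,\kappa(B)\leq\frac12,
\end{equation}
the two bounds
\begin{align}
    \frac{\abs{\hat\sigma_i-\sigma_i(A)}}{\sigma_i(A)}
    &\leq2\epssqrt+2\epstol+4(n^2\epsM+\epseig)\kappa^2(B), \label{eq:old-sv}\\
    \normF{\hat U\trans\hat U-I}
    &\leq\frac{2\sqrt n\,\epssqrt+n\varepsilon_1}{1-2\epssqrt}. \label{eq:old-orth}
\end{align}
The last bound presupposes \(\epssqrt<1/2\).

\subsection{Accuracy of Algorithm~\ref{alg:svd}}
We first prove slightly sharper estimates, and then read off those
of~\cite{CMS2026}.

\begin{theorem} \label{thm:main}
    Let \(A=BD\) have full column rank, where \(D\) is positive diagonal and
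    \(B\) has unit columns, and assume~\eqref{eq:gram}--\eqref{eq:U}. Then
    \begin{equation} \label{eq:backward}
        \hat U\hat\Sigma\tilde V\trans=A+\Delta A,\qquad
        \norm{\Delta A(i,:)}\leq\sqrt n\,\eta\,\norm{A(i,:)},\quad 1\leq i\leq m.
    \end{equation}
    If \(\rho\leq1/4\) and \(\tau\leq1/2\), then
    \begin{equation} \label{eq:sv}
        \frac{\abs{\hat\sigma_i-\sigma_i(A)}}{\sigma_i(A)}
        \leq\theta:=2\epssqrt+\tau+\rho,\quad 1\leq i\leq n.
    \end{equation}
    If \(\varepsilon_0:=2\epstol+2\rho+4\gamma\leq1/2\) and \(\epssqrt<1/2\),
    then, with no condition on \(\tau\),
    \begin{equation} \label{eq:orth}
        \normF{\hat U\trans\hat U-I}
        \leq\frac{2\sqrt n\,\epssqrt+n\varepsilon_0}{1-2\epssqrt}.
    \end{equation}
\end{theorem}

\begin{proof}
Put \(Z=\tilde V\tilde\Sigma^{-1}\), \(W=AZ\), and \(C=\diag(1+\delta_j)\), so
that \(\hat\Sigma=C\tilde\Sigma\).

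\paragraph{Proof of the backward error bound}
By~\eqref{eq:V} and~\eqref{eq:U},
\begin{equation} \label{eq:DX}
    \Delta X:=\hat U\hat\Sigma-A\tilde V=A\,\Delta V+\Delta U\,\hat\Sigma,\qquad
    \abs{\Delta X}\leq\eta\abs A\abs{\tilde V}.
\end{equation}
Since \(\Delta A=\Delta X\,\tilde V\trans\), we have
\(\norm{\Delta A(i,:)}=\norm{\Delta X(i,:)}\leq\eta\norm{A(i,:)}\normF{\tilde V}\).
This is~\eqref{eq:backward}.

\paragraph{The basic estimate}
For every vector \(x\) we have \(\norm B\norm{Dx}\leq\kappa(B)\norm{Ax}\).
As \(\normF B=\sqrt n\) and \(\norm B\geq1\), it follows that
\begin{equation} \label{eq:abs}
    \bignorm{\abs A\abs x}=\bignorm{\abs B\abs{Dx}}
    \leq\sqrt n\,\norm{Dx}\leq\sqrt n\,\kappa(B)\norm{Ax}.
\end{equation}
Hence, by~\eqref{eq:gram} and~\eqref{eq:eig}, the matrix
\(E=\Delta M+\Delta\hat M\) satisfies
\[
    \abs{x\trans Ey}
    \leq\epsM\bignorm{\abs A\abs x}\,\bignorm{\abs A\abs y}
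    +\epseig\norm B^2\norm{Dx}\norm{Dy}
    \leq\rho\norm{Ax}\norm{Ay}.
\]
The same two equations give \(W\trans W+Z\trans EZ=I+F\). Thus
\begin{equation} \label{eq:basic}
    \bigabs{x\trans(W\trans W-I-F)y}\leq\rho\norm{Wx}\norm{Wy}
    \qquad\text{for all }x,y\in\mathbb R^n.
\end{equation}

\paragraph{Proof of the singular value bound}
Take \(y=x\neq0\) in~\eqref{eq:basic} and let \(r=\norm x/\norm{Wx}\). Then
\(\abs{r^2-1}\leq\rho+\tau r^2\), so \(r^2\leq(1+\rho)/(1-\tau)\leq5/2\).
In particular \(r<1.6\), which implies \(r^2\leq r+1\). Dividing by \(r+1\) now
gives \(\abs{r-1}\leq\rho+\tau\), and therefore
\[
    \bigabs{\norm{Cx}-\norm{Wx}}
    \leq\bigl(\epssqrt r+\abs{r-1}\bigr)\norm{Wx}\leq\theta\norm{Wx}.
\]
With \(x=\tilde\Sigma z\), this says that
\(\bigabs{\norm{\hat\Sigma z}-\norm{A\tilde Vz}}\leq\theta\norm{A\tilde Vz}\)
for all \(z\). Since \(\sigma_i(A\tilde V)=\sigma_i(A)\), we
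obtain~\eqref{eq:sv} from the Courant--Fischer
formula~\cite[Section~8.6]{GV2013},
\[
    \sigma_i(X)=\max_{\dim\mathcal S=i}\ \min_{z\in\mathcal S,\ \norm z=1}\norm{Xz}.
\]

\paragraph{Proof of the orthogonality bound}
Take \(x=e_i\) and \(y=e_j\) in~\eqref{eq:basic}. The columns \(w_j\) of \(W\)
then satisfy
\[
    \bigabs{(W\trans W-I)_{ij}}\leq\epstol+\rho\norm{w_i}\norm{w_j}.
\]
For \(i=j\) this yields \(\norm{w_j}^2\leq(1+\epstol)/(1-\rho)\leq4/3\), because
\(\epstol+\rho\leq1/4\).
Let \(Y=\hat UC=W+\Delta X\,\tilde\Sigma^{-1}\). By~\eqref{eq:DX}
and~\eqref{eq:abs}, its columns satisfy
\(\norm{y_j-w_j}\leq\eta\bignorm{\abs A\abs{Ze_j}}\leq\gamma\norm{w_j}\).
As \(\gamma\leq1\), we get
\[
    \bigabs{(Y\trans Y-I)_{ij}}
    \leq\epstol+(\rho+2\gamma+\gamma^2)\norm{w_i}\norm{w_j}
    \leq\epstol+\tfrac43(\rho+3\gamma)\leq\varepsilon_0.
\]
Finally,
\[
    \hat U\trans\hat U-I=(C^{-2}-I)+C^{-1}(Y\trans Y-I)C^{-1},
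\]
and the diagonal entries of \(C^{-2}\) lie between \(1-2\epssqrt\) and
\(1/(1-2\epssqrt)\). Taking Frobenius norms gives~\eqref{eq:orth}.
\end{proof}

\begin{corollary} \label{cor:old}
    In the setting of Theorem~\ref{thm:main}, assume~\eqref{eq:old-assump}.
    \begin{enumerate}
        \item If \(\epssqrt<1/2\), then~\eqref{eq:old-orth} holds.
        \item If \(\tau\leq2\epstol\), then~\eqref{eq:old-sv} holds. This covers
        the case \(n\leq2\) and the normwise tolerance \(\norm F\leq\epstol\).
        \item If \(n\epstol\leq1/2\), then~\eqref{eq:old-sv} holds with
        \(2\epstol\) replaced by \(n\epstol\).
    \end{enumerate}
\end{corollary}

\begin{proof}
We have \(\varepsilon_0\leq\varepsilon_1\leq1/2\), so \(\rho\leq1/4\) and
\(2\epstol\leq1/2\). Apply~\eqref{eq:orth} for the first statement
and~\eqref{eq:sv} for the other two.
\end{proof}

\begin{remark}
    Suppose that \(\epsM\) and \(\epseig\) are \(O(\machepsh)\) and that the
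    other four parameters are \(O(\macheps)\), with constants depending on \(m\)
    and \(n\). Under the respective conditions of Theorem~\ref{thm:main}, the
    singular values have relative errors
    \(O(\macheps)+O(\machepsh)\kappa^2(B)\), and the loss of orthogonality is
    \(O(\macheps)\kappa(B)+O(\machepsh)\kappa^2(B)\). These are the orders given
    by~\eqref{eq:old-sv} and~\eqref{eq:old-orth}, so the correction does not
    affect the conclusion of high relative accuracy in~\cite{CMS2026}.
\end{remark}

\begin{remark}
    The proof of~\eqref{eq:old-orth} in~\cite{CMS2026} uses the bound
    \(\bignorm{D\abs{\tilde V}\abs{\tilde V}\trans D^{-1}}\leq n\), deduced from
    the orthogonality of \(\tilde V\) in equation~(25) there. Orthogonality does
    not suffice: for a plane rotation by \(\pi/4\) and \(D=\diag(1,d)\), this norm
    is \(d+1/d\). Inequality~\eqref{eq:abs} makes that step unnecessary.
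\end{remark}

\subsection{Dependence on the tolerance of the eigensolver}
\label{subsec:tolerance}
Between (17) and (18) of~\cite{CMS2026}, the entrywise bound on \(F\) is used as
a bound on \(\norm F\). The next result shows that no other argument can avoid
the resulting factor of order \(n\).

\begin{proposition} \label{prop:sharp}
    Let \(m\geq n\), \(0<\varepsilon\leq1/4\), and \(n\varepsilon<1\). There are
    data satisfying~\eqref{eq:gram}--\eqref{eq:old-assump}, with
    \(\kappa(B)=1\), \(\epstol=\varepsilon\), and the other five parameters zero,
    for which
    \[
        \frac{\abs{\hat\sigma_n-\sigma_n(A)}}{\sigma_n(A)}
        =\frac1{\sqrt{1-n\varepsilon}}-1>\frac{n\varepsilon}2.
    \]
\end{proposition}

\begin{proof}
Let \(B\) have orthonormal columns, let
\(D=\diag(1,\dotsc,1,\sqrt{1-n\varepsilon})\), and let \(\tilde V\) be an
orthogonal matrix with last row \(\ones\trans/\sqrt n\). Then
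\[
    \tilde V\trans A\trans A\tilde V
    =I-n\varepsilon\,\tilde V\trans e_ne_n\trans\tilde V
    =I-\varepsilon\ones\ones\trans.
\]
The model therefore holds with \(\tilde\Sigma=\hat\Sigma=I\),
\(\Delta S=-\varepsilon\ones\ones\trans\), and all other errors zero.
Here \(\varepsilon_1=2\varepsilon\leq1/2\), \(\hat\sigma_n=1\), and
\(\sigma_n(A)=\sqrt{1-n\varepsilon}\).
\end{proof}

For any \(n\geq3\), the choice \(\varepsilon=3/(4n)\) gives a relative error of
\(1\), while the right-hand side of~\eqref{eq:old-sv} is at most \(1/2\).
Together with Corollary~\ref{cor:old}, this shows
that~\eqref{eq:gram}--\eqref{eq:old-assump} imply~\eqref{eq:old-sv} if and only
if \(n\leq2\). The proposition also shows that the term \(n\epstol\) is optimal
up to a factor of two. For \(n\geq4\) the error is unbounded as
\(\varepsilon\to1/n\), so the additional condition on \(n\epstol\) cannot be
dropped.

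\section{Numerical example}
\label{sec:example}
The same effect occurs in Algorithm~\ref{alg:svd} itself, on an input for which
every step can be followed by hand. Let the two precisions be IEEE single and
double, so that \(\macheps=2^{-24}\), and take \(n=64\) and
\[
    A=\begin{bmatrix}I\\2^{-12}\ones\trans\end{bmatrix}.
\]
The Gram matrix \(M=I+\macheps\ones\ones\trans\) is computed exactly. Use the
two-sided Jacobi algorithm with the stopping test
\(\abs{M_{ij}}\leq\macheps\sqrt{M_{ii}M_{jj}}\) for \(i\neq j\). The test is met
before any rotation is applied. Thus \(\hat V=I\), each
\(s_j=\sqrt{1+\macheps}\) rounds to \(\hat\sigma_j=1\), and \(\hat U=A\).
The model holds with \(\epstol=\epssqrt=\macheps\) and the other parameters zero.
However, \(\sigma_1(A)=\sqrt{1+64\macheps}\), so \(\hat\sigma_1\) has relative
error
\[
    1-(1+64\macheps)^{-1/2}>31\macheps.
\]
The right-hand side of~\eqref{eq:old-sv} is \(4\macheps\). In contrast,
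\(\tau=63\macheps/(1+\macheps)\), and~\eqref{eq:sv} gives the valid bound
\(65\macheps\).

\section{Conclusions}
\label{sec:conclusions}
In this paper, we derived the accuracy of the Gram-based thin SVD algorithm from
the inequality~\eqref{eq:abs} and the estimate~\eqref{eq:basic}, within the error
model of~\cite{CMS2026}. The backward error and orthogonality bounds of that
paper hold under its hypotheses. Its singular value bound holds as printed for a
normwise tolerance. For an entrywise tolerance with \(n\epstol\leq1/2\), it holds
with \(n\epstol\) in place of \(2\epstol\), and a term of this order is necessary.

\end{document}
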